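# Dual ranks, support constraints and convergence rates of sample-based multiple Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banse, Wang and Jungers estimate the best multiple quadratic Lyapunov bound of an unknown constrained switching linear system by a program with $N$ sampled constraints. In dimension $n$, on an automaton $(V,E)$, their analysis uses $|V|n(n+1)/2$ support constraints and bounds the error by $O(N^{-1/(n-1)})$. The best known order is $N^{-2/(n-1)}$. We study how far both quantities can be improved, for $n\ge3$ and when the conditioning constraint of the program is inactive at a white-box optimum.

For every *regular* system, that is, one with a unique and strictly complementary dual certificate, the error has exact order $N^{-2/(n-r)}$. Here $r$ is the least nonzero rank in the certificate, and $2r(r+1)\le n(n+1)$. If the edges carry distinct labels, almost every system is regular, so accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-0.146n})$ samples for almost every system. Each admissible $r$ occurs on an open set of two-mode systems. We also show that $\sqrt{|V||E|n(n+1)}$ support constraints suffice. We find their worst-case number exactly for one node, and to within one constraint per node for infinitely many $|V|$.

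## I. Introduction

When no model of a hybrid system is available, one can still look for a Lyapunov function that decreases along observed transitions. The usefulness of this approach depends on how quickly the decay rate fitted to the data approaches the one that a model would give.

We study this question for *constrained switching linear systems* (CSLS)
$$x_{t+1}=A_{\sigma(t)}x_t,\qquad x_t\in\mathbb R^n,$$
where the modes $\sigma(0),\sigma(1),\dots$ are the labels along a path in an automaton $\mathbf G(V,E)$. Banse, Wang and Jungers [1] attach a quadratic form to each node and impose the Lyapunov inequalities at $N$ random points. They show that $|V|n(n+1)/2$ well-chosen points reproduce the white-box value [1, Proposition 3.2], which is one fewer than the argument of [4] gives. They then locate a sample near each of these points and obtain an error of order $N^{-1/(n-1)}$ [1, Theorem 3.4]. The bounds based on scenario optimization [2], [3], [5], [6] have a sampling term of order $N^{-2/(n-1)}$, the best that we know of.

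These are upper bounds. They leave open whether slow convergence is confined to special systems, and whether the number of support constraints really grows like $n^2$. We show that both questions are governed by the ranks of a dual certificate, which consists of one positive semidefinite matrix per edge. For $n\ge3$ and a sufficiently loose conditioning constraint, our results are the following.

- On a regular system whose least nonzero rank is $r$, the error has order exactly $N^{-2/(n-r)}$, and $r<n/\sqrt2$. When edge labels are distinct, almost every system is regular.
- For one node, every list of ranks with sum greater than $n$ that passes a dimension count occurs on an open set of systems. Hence, with distinct labels, the best exponent attained on a set of positive measure is $(4+2\sqrt2+o(1))/n$.
- With $m$ edges per node, at most $\sqrt{mn(n+1)}$ support constraints per node are needed. For deterministic automata with $m\ge2$ labels, the number in [1] is attained if and only if $m\ge n(n+1)/2$.

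Dual certificates for common quadratic Lyapunov functions go back to [9]. They are used for CSLS in [8], and the related cone geometry for pairs of matrices is studied in [10], [11]. Our upper bound on ranks is the argument of Barvinok and Pataki [12], [13]. For unstructured semidefinite programs, generic strict complementarity and the range of generic ranks are known [14], [15]. Those results do not apply to Lyapunov inequalities, which form a very thin family. For a single mode, for instance, the dimension count allows rank $n$, whereas the rank of a unique certificate is at most two. The main work is therefore the construction of systems with prescribed ranks. It uses a dimension count in the spirit of the one for quiver moment maps in [16].

**Outline.** Section II defines the two programs and their certificates. Section III treats ranks, then support constraints, then convergence rates. Section IV gives an explicit example. The construction is carried out in the Appendix.

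## II. Problem setting

Throughout, $n\ge3$, $\mathbb S$ is the unit sphere of $\mathbb R^n$, $\mathcal S^n$ is the space of symmetric matrices with the trace inner product, and $\tau(k)=k(k+1)/2$.

### A. White-box and sampled programs

An *automaton* $\mathbf G(V,E)$ is a strongly connected directed graph with at least one edge, whose edges $e=(u,v,\sigma)$ carry labels $\sigma\in\{1,\dots,m\}$. It is *deterministic* if the edges leaving any one node have different labels. It has *distinct labels* if no label is used twice. Arbitrary switching corresponds to one node with $m$ loops, which has distinct labels.

Let $\mathbf\Sigma=(A_1,\dots,A_m)$. For an edge $e$ we write $u$ and $v$ for its source and target, and $A_e$ for its matrix. Let $\Delta=\mathbb S\times E$. The white-box value is
$$\gamma^*(\Delta)=\inf\{g\ge0:\ \exists P_u\succ0,\ \ A_e^TP_vA_e\preceq g^2P_u\ \ \forall e\in E\}.\tag{1}$$
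It is an upper bound on the constrained joint spectral radius $\rho(\mathbf G,\mathbf\Sigma)$ [7]. For a finite set $\omega\subset\Delta$ and a constant $C>1$, the sampled program of [1] has value
$$\gamma^*(\omega)=\min\{g\ge0:\ \exists\, I\preceq P_u\preceq CI,\ \ x^TA_e^TP_vA_ex\le g^2x^TP_ux\ \ \forall(x,e)\in\omega\}.\tag{2}$$
We write $\omega_N$ for $N$ independent uniform samples from $\Delta$, and $\gamma=\gamma^*(\Delta)$.

In [1], program (2) is treated as a relaxation of (1). This requires $C$ to be large, and we make the requirement explicit.

**Assumption 1.** We have $\gamma>0$, and (1) has an optimal solution with $I\prec P_u\prec CI$ for all $u$.

If $\gamma>0$ is attained, Assumption 1 holds for all large $C$, by scaling. It implies $\gamma^*(\omega)\le\gamma$. The *support number* $\zeta(\mathbf G,\mathbf\Sigma)$ is the least cardinality of a set $\omega$ with $\gamma^*(\omega)=\gamma$.

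### B. Dual certificates

For tuples of symmetric matrices $Q=(Q_w)_{w\in V}$ and $X=(X_e)_{e\in E}$, put
$$Z_e(Q)=\gamma^2Q_u-A_e^TQ_vA_e,\qquad \mathcal L(X)_w=\gamma^2\sum_{e\text{ leaving }w}X_e-\sum_{e\text{ entering }w}A_eX_eA_e^T .$$
These maps are adjoint:
$$\sum_e\langle Z_e(Q),X_e\rangle=\sum_w\langle Q_w,\mathcal L(X)_w\rangle.\tag{3}$$

**Definition 2.1.** A *certificate* is a nonzero tuple with $X_e\succeq0$ and $\mathcal L(X)=0$. It is *extreme* if every symmetric tuple $X'$ with $\mathcal L(X')=0$ and $\operatorname{range}X'_e\subseteq\operatorname{range}X_e$ for all $e$ is a multiple of $X$.

The next lemma collects standard duality facts.

**Lemma 2.1.**

(i) If a nonzero positive semidefinite tuple satisfies $\mathcal L(X)=0$ with some $\gamma'\ge0$ in place of $\gamma$, then $\gamma^*(\Delta)\ge\gamma'$.

Suppose now that $\gamma>0$ and that $P$ is optimal in (1).

(ii) Let $E'\subseteq E$. If no certificate vanishes outside $E'$, there is $Q$ with $Z_e(Q)\succ0$ for all $e\in E'$.

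(iii) Certificates exist, and they satisfy $\operatorname{range}X_e\subseteq\ker Z_e(P)$. A certificate minimizing $\sum_e\operatorname{rank}X_e$ is extreme.

(iv) Under Assumption 1, this minimum equals $\zeta(\mathbf G,\mathbf\Sigma)$.

*Proof.* (i) If $(g,P')$ is feasible, then
$$\gamma'^2\sum_e\langle P'_u,X_e\rangle=\sum_e\langle A_e^TP'_vA_e,X_e\rangle\le g^2\sum_e\langle P'_u,X_e\rangle.\tag{4}$$

(ii) Otherwise the subspace $\{(Z_e(Q))_{e\in E'}\}$ misses the open cone of positive definite tuples. It is then orthogonal to a nonzero positive semidefinite tuple, which is a certificate by (3).

(iii) If there were no certificate, (ii) would give $Z_e(P+tQ)\succ0$ for all $e$ and $t>0$, and $\gamma$ could be lowered. By (3), the nonnegative numbers $\langle Z_e(P),X_e\rangle$ sum to zero, which gives the inclusion. If $X'$ shows that $X$ is not extreme, move along the line $X+tX'$ until a rank drops. This gives a certificate of smaller total rank.

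(iv) Decompose each $X_e$ into $\operatorname{rank}X_e$ terms $\lambda xx^T$ with $\lambda>0$ and $x\in\mathbb S$, and collect the pairs $(x,e)$ in $\omega$. Then (4) applies to (2), so $\gamma^*(\omega)=\gamma$.

Conversely, suppose $\gamma^*(\omega)=\gamma$. No $Q$ has $x^TZ_e(Q)x>0$ on all of $\omega$, since $P+tQ$, with $P$ as in Assumption 1 and $t$ small, would lower the value. By Gordan's theorem, a nontrivial nonnegative combination of the functionals $Q\mapsto x^TZ_e(Q)x$ vanishes. By (3), it defines a certificate of total rank at most $|\omega|$. ∎

**Definition 2.2.** A system is *regular* if $\gamma>0$, its certificate $X$ is unique up to scaling, and (1) has an optimal solution with $\ker Z_e(P)=\operatorname{range}X_e$ for all $e$. Its *profile* is the list $r_e=\operatorname{rank}X_e$, and its *critical rank* is $r=\min\{r_e:r_e>0\}$.

For a regular system, "$C$ is large" means that a multiple of this $P$ satisfies Assumption 1.

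## III. Main results

### A. Ranks of certificates

Define
$$\bar r(n)=\max\{k\in\mathbb N:\ 2k(k+1)\le n(n+1)\}.$$
Then $n/\sqrt2-2<\bar r(n)<n/\sqrt2$, and $\bar r(n)\ge2$.

**Proposition 3.1.** Suppose that $\gamma>0$ is attained. The ranks $r_e$ of an extreme certificate satisfy
$$\sum_e\tau(r_e)\le|V|\,\tau(n).\tag{5}$$
The critical rank of a regular system, on any automaton, is at most $\bar r(n)$.

*Proof.* Let $R_e=\operatorname{range}X_e$. Let $R_w$ be the sum of the $R_e$ over the edges leaving $w$, and $n_w=\dim R_w$. Since $\mathcal L(X)=0$, we have $A_eR_e\subseteq R_w$ for every edge entering $w$. Thus $\mathcal L$ maps tuples with ranges in the $R_e$ to tuples with ranges in the $R_w$. This restriction has a one-dimensional kernel. It is not onto, because its image is orthogonal to the positive definite tuple $P$, by (3). Hence
$$\sum_e\tau(r_e)\le\sum_w\tau(n_w),\tag{6}$$
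which gives (5).

Now let the system be regular, and call $e$ *active* if $r_e>0$. A node with at most one active outgoing edge contributes equally to both sides of (6). If there are $k\ge1$ other nodes, then $2k\,\tau(r)\le k\,\tau(n)$, so $r\le\bar r(n)$.

If $k=0$, there are as many active edges as nodes with $n_w>0$, and each such node has an active incoming edge. So the active edges form disjoint cycles. Let $M$ be the product of the matrices $A_e/\gamma$ around one of them, starting with an edge $f$, and write $X_f=FF^T$ with $F$ injective. From $MX_fM^T=X_f$ we get $MF=FO$ with $O$ orthogonal. Let $\Pi$ be the orthogonal projector onto an $O$-invariant subspace of dimension one or two. Propagating $F\Pi F^T$ around the cycle gives a certificate with ranks at most two. By uniqueness, $r\le2\le\bar r(n)$. ∎

**Proposition 3.2.** If $\mathbf G$ has distinct labels, the system is regular for Lebesgue-almost every $\mathbf\Sigma$.

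*Proof.* The regular systems form a semialgebraic set, by the Tarski–Seidenberg theorem. A dense semialgebraic set has full measure [17], so it suffices to prove density.

We first show that (1) is attained for a dense set of tuples of invertible matrices. For such tuples, $\gamma\ge\rho>0$.

If $|E|=|V|$, the automaton is a cycle. For a dense set of tuples, the product $M$ around the cycle is diagonalizable over $\mathbb C$. Then $M^TP_0M\preceq\rho(M)^2P_0$ for some $P_0\succ0$. Pulling $P_0$ back along the cycle gives a feasible solution at level $\rho(M)^{1/|V|}=\rho(\mathbf G,\mathbf\Sigma)$, which is therefore optimal.

If $|E|>|V|$, compactness gives a nonzero positive semidefinite tuple $P$ with all $Z_e(P)\succeq0$. The kernels $K_u=\ker P_u$ satisfy $A_eK_u\subseteq K_v$. By invertibility and strong connectivity, equality holds. Change coordinates at each node so that the edges of an undirected spanning tree carry the identity. The $K_u$ become a single proper subspace, invariant under the remaining matrices. There are at least two of these, and they can be perturbed independently. Perturb one to have simple spectrum, and another to preserve none of the finitely many nontrivial invariant subspaces of the first. For the perturbed system, $K_u=0$.

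Now take a system for which $\gamma>0$ is attained at $P$, and an extreme certificate $X$ with ranges $R_e$. Let $\Pi_e$ be the $P_u$-orthogonal projector with kernel $R_e$, and put $A'_e=A_e(I-t\Pi_e)$ with $0<t<1$. Then
$$x^TA_e'^TP_vA'_ex\le\gamma^2x^TP_ux,$$
with equality exactly on $R_e$, where $A'_e=A_e$. By Lemma 2.1(i), the new system still has value $\gamma$. Its certificates have ranges in the $R_e$, so they are certificates of the old system, and hence multiples of $X$. The new system is thus regular, and $t$ is arbitrarily small. ∎

The next theorem shows that, for one node and total rank above $n$, inequality (5) is the only restriction.

**Theorem 3.3.** Let $\mathbf G$ have one node and $m\ge2$ loops. Let $r_1,\dots,r_m$ be nonnegative integers with $\sum_ir_i>n$. The following are equivalent:

(a) some regular system has profile $(r_1,\dots,r_m)$;

(b) all systems in some nonempty open subset of $(\mathbb R^{n\times n})^m$ are regular with this profile;

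(c) $\sum_i\tau(r_i)\le\tau(n)$.

In (a) one can take $\gamma=1$, with $P=I$ as the solution in Definition 2.2.

The proof is deferred to the Appendix.

### B. The number of support constraints

For real $m\ge1$, put
$$\mu(n,m)=\min_{j\in\{1,2,\dots\}}\left\{\frac{n(n+1)}{2j}+\frac{m(j-1)}2\right\}.$$
Taking $j=1$ and $j=\lceil\sqrt{n(n+1)/m}\,\rceil$ gives $\mu(n,m)\le\min\{\tau(n),\sqrt{mn(n+1)}\}$.

**Theorem 3.4.**

(i) Under Assumption 1,
$$\zeta(\mathbf G,\mathbf\Sigma)\le|V|\,\mu(n,|E|/|V|)\le\sqrt{|V||E|\,n(n+1)}.$$

(ii) Let $m\ge2$ be an integer. There is an integer $q_0=q_0(n,m)\ge1$ with the following property. For every $q\ge1$ coprime to $q_0$, some regular system on a deterministic automaton with $q$ nodes, $m$ labels and $mq$ edges satisfies Assumption 1 for all $C>1$ and has
$$\zeta(\mathbf G,\mathbf\Sigma)=q\,\lfloor\mu(n,m)\rfloor .$$
If $m\ge\tau(n)$, one can take $q_0=1$.

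In particular, the worst case for one node and $m\ge2$ modes is exactly $\lfloor\mu(n,m)\rfloor$.

*Proof.* For integers $k\ge0$ and $j\ge1$ we have $(k-j)(k-j+1)\ge0$, that is,
$$k\le\frac{\tau(k)}j+\frac{j-1}2.\tag{7}$$
Sum (7) over the ranks of a certificate of least total rank. Together with (5) and Lemma 2.1, this proves (i).

For (ii), let $j$ be the least positive integer with $m\tau(j)>\tau(n)$, and let $l=\lfloor(\tau(n)-m\tau(j-1))/j\rfloor<m$. Take $l$ ranks equal to $j$ and $m-l$ ranks equal to $j-1$. This profile satisfies condition (c) of Theorem 3.3. Its sum is $\lfloor\tau(n)/j+m(j-1)/2\rfloor\ge\lfloor\mu(n,m)\rfloor$, and equality holds by (7). The sum exceeds $n$, because $(n-1,2,0,\dots,0)$ also satisfies (c), so that $\mu(n,m)\ge n+1$.

Order the profile so that $r_1>0$. If $m\ge\tau(n)$, then $r_1=1$. Theorem 3.3 gives a regular one-node system with this profile, $\gamma=1$ and $P=I$. Let $X$ be its certificate, $R_i$ the ranges, and $\mathcal L$ its map.

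Use the same matrices on the automaton with nodes $\mathbb Z_q$, edges $(u,u+1,1)$, and loops $(u,u,i)$ for $i\ge2$. The tuple $P_u=I$ is feasible at level 1, and copying $X$ to all nodes shows that the value is 1. Any certificate $(X_{u,i})$ has $\operatorname{range}X_{u,i}\subseteq R_i$. For a $q$-th root of unity $\xi$, the matrices $\hat X_i=\sum_u\xi^uX_{u,i}$ satisfy
$$\mathcal L(\hat X)-(\xi-1)A_1\hat X_1A_1^T=0.\tag{8}$$
Since $A_i$ is isometric on $R_i$, taking traces gives $\operatorname{tr}\hat X_1=0$ when $\xi\ne1$.

Consider the complexified space of symmetric tuples with ranges in the $R_i$ and traceless first component. It does not contain $X$, so the left side of (8) is injective on it at $\xi=1$. It is therefore injective for all but finitely many $\xi$. If $r_1=1$, the first component vanishes and there are no exceptions.

Let $q_0$ be the product of the orders of the exceptional roots of unity. If $q$ is coprime to $q_0$, then $\hat X=0$ for every $q$-th root $\xi\ne1$. So $X_{u,i}$ does not depend on $u$, and the certificate is a multiple of the copied one. Lemma 2.1(iv) completes the proof. ∎

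**Corollary 3.1.** Fix $q\ge1$ and $m\ge2$. Among systems satisfying Assumption 1 on deterministic automata with $q$ nodes and $m$ labels, the support number $qn(n+1)/2$ is attained if and only if $m\ge n(n+1)/2$.

*Proof.* Here $|E|\le mq$. If $m<\tau(n)$, the choice $j=2$ gives $\mu(n,m)<\tau(n)$. If $m\ge\tau(n)$, the profile in the proof of Theorem 3.4(ii) has sum $\tau(n)$. ∎

**Remark 3.1.** The count in Theorem 3.4(i) can replace $|V|n(n+1)/2$ in the union bound behind [1, Proposition 3.3]. This changes only a logarithm in the resulting sample size. The theorem does not bound the essential sets of the random finite programs studied in [3].

### C. The exact convergence rate

The analysis of [1] asks for samples close to finitely many points. We show that it is enough to have samples close to the ranges of the certificate, and that this is also necessary.

**Theorem 3.5.** Consider a regular system, on any automaton, with critical rank $r$, and let $C$ be large. There are constants $\varepsilon_0,c_1,c_2,K>0$, depending on the system and on $C$, such that for all $N\ge1$ and $0<\varepsilon\le\varepsilon_0$,
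$$\exp\big(-c_1N\varepsilon^{(n-r)/2}\big)\le\mathbb P\big[\gamma^*(\Delta)-\gamma^*(\omega_N)>\varepsilon\big]\le K\exp\big(-c_2N\varepsilon^{(n-r)/2}\big).\tag{9}$$

*Proof.* Take $P$ and $X$ as in Definition 2.2, with $I\prec P_u\prec CI$ and $\sum_e\operatorname{tr}X_e=1$. Put $R_e=\operatorname{range}X_e$.

We use the following fact about a uniform point of $\mathbb S$ and a nonzero proper subspace $R$. The component in $R^\perp$ has a density that is bounded above and below near the origin, and the direction of the component in $R$ is uniform and independent of it.

*Lower bound.* Choose an edge $f$ with $r_f=r$, and recall that $r<n$. No certificate vanishes on $f$. By Lemma 2.1(ii), there are $Q$ and $L\ge1$ with
$$Z_e(Q)\succeq I\quad(e\ne f),\qquad Z_f(Q)\succeq(1-L)I.$$
By regularity, $x^TZ_f(P)x\ge\lambda\operatorname{dist}(x,R_f)^2$ for some $\lambda>0$.

Put $t=4\gamma C\varepsilon$. Suppose that no sample $(x,f)$ has $\operatorname{dist}(x,R_f)^2<Lt/\lambda$. Then $x^TZ_e(P+tQ)x\ge t$ for every sample $(x,e)$. For small $\varepsilon$ we have $I\preceq P_u+tQ_u\preceq CI$, so
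$$\gamma^*(\omega_N)^2\le\gamma^2-t/C,\qquad\text{and}\qquad\gamma-\gamma^*(\omega_N)\ge\frac{t}{2\gamma C}>\varepsilon .$$
The excluded part of $\Delta$ has measure at most $c\,\varepsilon^{(n-r)/2}$. All samples avoid it with probability at least $(1-c\,\varepsilon^{(n-r)/2})^N$, which gives the lower bound.

*Upper bound.* Fix an edge with $X_e\ne0$. For $y\in R_e$ and $z\in R_e^\perp$, let $\phi(y,z)=(yy^T,zy^T)$. We view this as an element of the space of pairs formed by a symmetric operator on $R_e$ and a linear map $R_e\to R_e^\perp$.

We claim that $(X_e,0)$ is interior to the convex cone generated by the $\phi(y,z)$ with $\|y\|=1$ and $\|z\|\le1$. Suppose that a nonzero functional $(M,B)$ satisfies $y^TMy+z^TBy\ge0$ for all such $(y,z)$. Then $M\succeq0$. Also $M\ne0$, since $M=0$ would force $B=0$. Hence $\langle M,X_e\rangle>0$, which proves the claim.

Enclose $(X_e,0)$ in the interior of a simplex contained in the cone, and write each vertex as a finite combination of generators. We obtain finitely many pairs $(y_j,z_j)$ and a number $\eta\in(0,1/2]$ with the following property. Whenever $\|y_j'-y_j\|<\eta$ and $\|z_j'-z_j\|<\eta$ for all $j$,
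$$(X_e,0)=\sum_j\lambda_j\,\phi(y_j',z_j')\quad\text{for some }\lambda_j\ge0.\tag{10}$$

For small $\theta>0$, define
$$B_{e,j}=\{y+\theta z\in\mathbb S:\ y\in R_e,\ z\in R_e^\perp,\ \|y-y_j\|<\eta,\ \|z-z_j\|<\eta\}.$$
This set has measure at least $c\,\theta^{n-r_e}\ge c\,\theta^{n-r}$, also when $r_e=n$. Let $K$ be the total number of pairs $(e,j)$. Except with probability $K\exp(-c'N\theta^{n-r})$, each set $B_{e,j}\times\{e\}$ contains a sample $(x_j,e)$, with $x_j=y_j'+\theta z_j'$.

By (10), the terms of first order in $\theta$ cancel:
$$\tilde X_e:=\sum_j\lambda_jx_jx_j^T=X_e+\theta^2\sum_j\lambda_jz_j'z_j'^T .$$
Since $\|z_j'\|\le3\|y_j'\|$, we have $\tilde X_e\succeq X_e$ and $\operatorname{tr}(\tilde X_e-X_e)\le9\theta^2\operatorname{tr}X_e$. Put $\tilde X_e=0$ on the other edges.

Let $P'$ be optimal in (2), and let $h=\sum_e\langle P_u',X_e\rangle\ge1$. Then
$$\gamma^2h=\sum_e\langle A_e^TP_v'A_e,X_e\rangle\le\sum_e\langle A_e^TP_v'A_e,\tilde X_e\rangle\le\gamma^*(\omega_N)^2\,(h+9C\theta^2).$$
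So $\gamma-\gamma^*(\omega_N)\le\frac92C\gamma\theta^2$. Choosing $\theta^2=2\varepsilon/(9C\gamma)$ completes the proof. ∎

**Corollary 3.2.**

(i) Let $\mathbf G$ have distinct labels. For almost every $\mathbf\Sigma$ and all large $C$, there is $c>0$ such that the following holds for all small $\varepsilon$. If $\gamma^*(\Delta)-\gamma^*(\omega_N)\le\varepsilon$ with probability at least $\beta\in(0,1)$, then
$$N\ge c\,\varepsilon^{-(n-\bar r(n))/2}\ln\frac1{1-\beta}.$$
The exponent satisfies $(n-\bar r(n))/2>0.146\,n$.

(ii) Consider one node and two modes. For each $r\in\{1,\dots,\bar r(n)\}$, there is a nonempty open set of systems on which (9) holds with this $r$, for large $C$. In particular, the exponent $(n-\bar r(n))/2$ in (i) cannot be increased.

*Proof.* Part (i) follows from Propositions 3.1 and 3.2 and Theorem 3.5.

For (ii) with $r\ge2$, apply Theorem 3.3 to the profile $(r,\max\{r,n+1-r\})$. Condition (c) holds because $2\tau(r)\le\tau(n)$ and, by convexity,
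$$\tau(r)+\tau(n+1-r)\le\tau(2)+\tau(n-1)\le\tau(n).$$

For $r=1$, take $A_1$ near $\operatorname{diag}(1,0,\dots,0)$ and $A_2$ near $0$. In a basis close to the standard one, $A_1=\lambda\oplus B$ with $\|B\|,\|A_2\|<\lambda$. The Euclidean form of this basis shows that the system is regular with profile $(1,0)$. ∎

**Remark 3.2.** Theorem 3.5 limits every refinement of [1, Theorem 3.4] that keeps the same program. Suppose that $\gamma^*(\Delta)\le\gamma^*(\omega_N)+D_N$ holds with probability at least $\beta>0$ on a regular system, where $D_N$ is any function of the data. By (9), there is $c>0$ such that, for every $N$, we have $D_N\ge cN^{-2/(n-r)}$ with probability at least $\beta/2$. The theorem places no limit on other uses of the data, such as identifying the matrices.

## IV. Numerical examples

We first give a system that can be checked by hand. Take one node, $n=3$, and
$$A_1=\frac15\begin{pmatrix}0&0&0\\4&-3&0\\3&4&0\end{pmatrix},\qquad A_2=\frac15\begin{pmatrix}0&3&4\\0&0&0\\0&4&-3\end{pmatrix}.$$
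Then $A_1^TA_1=\operatorname{diag}(1,1,0)$ and $A_2^TA_2=\operatorname{diag}(0,1,1)$, so $P=I$ is feasible at level 1. The matrices
$$X_1=\begin{pmatrix}32&0&0\\0&7&0\\0&0&0\end{pmatrix},\qquad X_2=\begin{pmatrix}0&0&0\\0&16&12\\0&12&23\end{pmatrix}$$
satisfy $X_1+X_2=A_1X_1A_1^T+A_2X_2A_2^T$. Hence $\gamma=1$.

Any certificate is supported on the same two coordinate planes. The first row of the equation $\mathcal L(X)=0$ then forces $X_1=\operatorname{diag}(t_1,t_2,0)$ and $A_2X_2A_2^T=\operatorname{diag}(t_1,0,t_3)$. Entry $(2,3)$ gives $t_2=t_3$, and entry $(2,2)$ gives $7t_1=32t_2$. So the system is regular with profile $(2,2)$.

Its support number is 4, the maximum for two modes in dimension 3. Its error has order $N^{-2}$, whereas the bound of [1] has order $N^{-1/2}$ and the scenario bounds have order $N^{-1}$. Multiplying both matrices by a number in $(0,1)$ gives a stable system with the same properties.

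The table evaluates our formulas for one node and two modes. Its last three columns give the exponent $\kappa$ in $N^{-\kappa}$.

| $n$ | Support bound of [1] | Exact worst case | $\bar r(n)$ | Exponent of [1] | Scenario exponent | Best exponent on a set of positive measure |
|---|---|---|---|---|---|---|
| 3 | 6 | 4 | 2 | 1/2 | 1 | 2 |
| 10 | 55 | 13 | 6 | 1/9 | 2/9 | 1/2 |
| 20 | 210 | 28 | 14 | 1/19 | 2/19 | 1/3 |
| 100 | 5050 | 141 | 70 | 1/99 | 2/99 | 1/15 |

## V. Conclusion

For a regular system, the sum of the ranks of the certificate is the number of well-chosen observations needed to recover the white-box value. The least nonzero rank determines the convergence rate under random observations. With distinct labels, the exponent $1/(n-1)$ of [1] is exceeded on open sets of systems by a factor tending to $4+2\sqrt2$, and no set of positive measure does better.

Two questions remain open. When labels are shared between edges, Theorem 3.5 still applies to regular systems, but we do not know the rate for almost every system. For several nodes, Theorem 3.4 leaves a gap of less than one constraint per node and does not cover every value of $|V|$.

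## Appendix

### A. Proof of Theorem 3.3

Clearly (b) implies (a), and (a) implies (c) by Proposition 3.1. Assume (c). Since $\sum_ir_i>n$, every $r_i$ is at most $n-1$. Modes with $r_i=0$ receive the matrix $A_i=0$ and are ignored until Step 5. Put
$$s=\sum_ir_i,\qquad p=s-n\ge1,\qquad a=\sum_i\tau(r_i),\qquad b=\tau(n)\ge a.$$

We split each $n\times s$ matrix into blocks, $F=[F_1\ \cdots\ F_m]$, where $F_i$ has $r_i$ columns. Let $\mathcal T\subset\mathcal S^s$ be the $a$-dimensional space of block-diagonal matrices with blocks $T_i\in\mathcal S^{r_i}$. All sets below are semialgebraic. We use the fact that if a semialgebraic map has all its nonempty fibres of dimension $j$, then its domain has dimension $j$ more than its image [17].

Let $\mathcal I$ be the set of triples $(F,Y,H)$, with $F,Y\in\mathbb R^{n\times s}$, $\operatorname{rank}(F+Y)=n$ and $0\ne H\in\mathcal S^n$, such that
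$$FF^T=YY^T,\qquad F_i^THF_i=Y_i^THY_i\quad\text{for all }i.\tag{11}$$
Eventually $H$ will be the Lyapunov matrix, $F_iF_i^T$ the certificate, and $Y_i=A_iF_i$. We seek a point of $\mathcal I$ with $H\succ0$ and the following two properties, which will give uniqueness of the certificate and of the Lyapunov matrix.

**(P1)** The only $T\in\mathcal T$ with $FTF^T=YTY^T$ are the multiples of $I$.

**(P2)** The only solutions $M\in\mathcal S^n$, $D_i\in\mathbb R^{r_i\times r_i}$ of
$$MF_i=HF_iD_i,\qquad F_i^TMF_i=Y_i^TMY_i\quad\text{for all }i$$
are the multiples of $(H,I,\dots,I)$.

The following estimate is proved in Appendix B.

**Lemma A.1.** Let $\mathcal K$ be the set of triples $(U,H,T)$ such that $U\in\mathbb R^{n\times s}$ has rank $n$, $0\ne H\in\mathcal S^n$, $T\in\mathcal T\setminus\mathbb RI$, and $T$ commutes with $U^THU$. Then $\dim\mathcal K\le ns+b$.

*Step 1: the main part of $\mathcal I$.* Write $F=U+W$ and $Y=U-W$. Then (11) becomes
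$$UW^T+WU^T=0,\qquad U_i^THW_i+W_i^THU_i=0,$$
which is linear in $W$. It says that $W$ is orthogonal to $MU+HUT$ for all $M\in\mathcal S^n$ and $T\in\mathcal T$.

Put $\Gamma=U^THU$. If $MU+HUT=0$, then $\Gamma T=-U^TMU$ is symmetric, so $T$ commutes with $\Gamma$. Conversely, if $T$ commutes with $\Gamma$, then $\Gamma T$ is symmetric and vanishes on $\ker U$. It therefore equals $-U^TMU$ for a unique $M\in\mathcal S^n$, and then $MU+HUT=0$. So the admissible $W$ form a space of dimension $ns-a-b+j$, where
$$j=j(U,H)=\dim\{T\in\mathcal T:\ T\Gamma=\Gamma T\}\ge1.$$

Split $\mathcal I$ into the part $\mathcal I_0$ where $j=1$ and the part $\mathcal I_1$ where $j\ge2$. Put $d=2ns-a+1$. Over a pair $(U,H)$ with $j\ge2$, the fibre of $\mathcal K$ has dimension $j$. Hence
$$\dim\mathcal I_0\le d,\qquad\dim\mathcal I_1\le\dim\mathcal K+ns-a-b\le d-1.\tag{12}$$
In particular, every $d$-dimensional subset of $\mathcal I$ meets $\mathcal I_0$.

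*Step 2: (P1) holds somewhere on $\mathcal I_0$.* The set $\mathcal J$ of pairs $(F,Y)$ with $\operatorname{rank}(F+Y)=n$ and $FF^T=YY^T$ has dimension $2ns-b$, because $W\mapsto UW^T+WU^T$ is onto $\mathcal S^n$.

For such a pair, let $k\ge1$ be the dimension of the kernel of $T\mapsto FTF^T-YTY^T$ on $\mathcal T$. The matrices $H$ satisfying (11) form the kernel of the adjoint map, of dimension $b-a+k\ge1$. By (12), the pairs with $k\ge2$ form a set of dimension at most $d-(b-a+2)<\dim\mathcal J$. The pairs with $k=1$ therefore form a set of dimension $2ns-b$. The part of $\mathcal I$ above them has dimension $d$, so it meets $\mathcal I_0$.

*Step 3: (P2) holds somewhere on $\mathcal I_0$.* Cover $\mathbb Z_n$ by cyclic intervals $J_i$ of lengths $r_i$, and let $c_l$ be the number of intervals containing $l$. Let $(\mathbf e_l)$ be the standard basis, and let $F_i$ have the columns $\mathbf e_l/\sqrt{c_l}$ for $l\in J_i$. Then $FF^T=I$.

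Let $O\mathbf e_l=\pm\mathbf e_{l+1}$, with signs chosen so that $O^n=-(-1)^nI$. Then $I+O$ is invertible. With $Y=OF$, the triple $(F,Y,I)$ belongs to $\mathcal I$.

Let $(M,D_1,\dots,D_m)$ solve the system in (P2). The first equations show that if $M_{ll'}\ne0$, then $l$ and $l'$ lie in the same intervals. The second equations then give $M_{l+1,l'+1}=\pm M_{ll'}\ne0$. By iteration, $J_1$ is invariant under translation by $l'-l$. Since $J_1$ is a nonempty proper interval, $l=l'$. So $M$ is diagonal. The second equations make its diagonal constant, and the first determine the $D_i$. Thus (P2) holds at this point, and at all nearby points of $\mathcal I$.

Next we show that $\mathcal I$ has dimension $d$ near this point. Among the $a+b$ scalar equations (11), the $(1,1)$ entry of $F_1^THF_1=Y_1^THY_1$ follows from the others, because
$$\operatorname{tr}H(FF^T-YY^T)=\sum_i\operatorname{tr}(F_i^THF_i-Y_i^THY_i).$$
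A linear dependence among the differentials of the remaining equations gives $M\in\mathcal S^n$ and $T\in\mathcal T$ with $MF=FT$ and $MY=YT$, where the $(1,1)$ entry of $T$ is zero. Then
$$F_i^TMF_i=F_i^TF_iT_i=Y_i^TY_iT_i=Y_i^TMY_i.$$
By (P2), $(M,T)$ is a multiple of $(I,I)$, hence zero. So $\mathcal I$ is locally a manifold of dimension $2ns+b-(a+b-1)=d$, and every neighbourhood of our point meets $\mathcal I_0$.

*Step 4: construction of the system.* The conditions $\operatorname{rank}U=n$ and $j(U,H)=1$ define a nonempty Zariski-open set of pairs $(U,H)$. On it, the orthogonal projector onto the space of admissible $W$ is a rational function of $(U,H)$, since that space is the kernel of a polynomial matrix of constant rank. Projecting a free matrix $W_0\in\mathbb R^{n\times s}$ thus parametrizes all of $\mathcal I_0$ rationally by $(U,H,W_0)$.

On $\mathcal I$, each of (P1) and (P2) says that a sum of squares of minors is nonzero. By Steps 2 and 3, both sums are nonzero rational functions of the parameters. They are therefore both nonzero at some parameter value with $H\succ0$.

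Replacing $(F,Y,H)$ by $(H^{1/2}F,H^{1/2}Y,I)$ preserves (11), (P1) and (P2). Property (P2) with $M=0$ shows that each $F_i$ is injective. Define
$$A_i=Y_i(F_i^TF_i)^{-1}F_i^T,\qquad X_i=F_iF_i^T.$$
By (11), $A_i^TA_i$ is the orthogonal projector onto $\operatorname{range}F_i$, and $\sum_iA_iX_iA_i^T=\sum_iX_i$. So $\gamma=1$, $P=I$ is optimal, and $\ker Z_i(I)=\operatorname{range}X_i$. Every certificate has the form $(F_iT_iF_i^T)_i$, and is a multiple of $X$ by (P1). This proves (a), with the stated normalization.

*Step 5: nearby systems.* We first check that the Lyapunov matrix is unique up to scaling. Suppose $A_i^TMA_i\preceq M$ for all $i$. By (3), $(M-A_i^TMA_i)F_i=0$. Hence $MF_i=A_i^TMY_i$ has its columns in $\operatorname{range}F_i$, and $F_i^TMF_i=Y_i^TMY_i$. By (P2), $M$ is a multiple of $I$.

Let $\mathbf\Sigma^{(k)}\to\mathbf\Sigma$, with white-box values $\gamma_k$. Testing $P=I$ gives $\limsup\gamma_k\le1$. By compactness, there are matrices $P^{(k)}\succeq0$ of trace $n$ satisfying the Lyapunov inequalities for $\mathbf\Sigma^{(k)}$ at level $\gamma_k$. By the previous paragraph, every limit point of $P^{(k)}$ is $I$. Hence $P^{(k)}\to I$ and $\gamma_k\to1$.

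For large $k$, the matrix $P^{(k)}$ is thus positive definite and optimal, and its $i$-th slack matrix has a kernel of dimension at most $r_i$. Certificates of $\mathbf\Sigma^{(k)}$, normalized to have total trace one, converge to the normalized $X$, by uniqueness. So for large $k$ they all have ranks at least $r_i$.

By Lemma 2.1(iii), their ranges then equal these kernels and have dimension $r_i$. One of these certificates is extreme, so they are all proportional. Thus $\mathbf\Sigma^{(k)}$ is regular with the same profile for large $k$, which proves (b). ∎

### B. Proof of Lemma A.1

Put $\Gamma=U^THU$. We partition $\mathcal K$ according to the following discrete data:

- the number $t\ge2$ of distinct eigenvalues of $T$, which we call *classes*;
- the multiplicity $r_{i\alpha}$ of class $\alpha$ in the block $T_i$;
- the rank $k_\alpha$ of $\Gamma$ on the eigenspace of class $\alpha$, whose dimension is $s_\alpha=\sum_ir_{i\alpha}$.

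Put $k=\sum_\alpha k_\alpha=\operatorname{rank}H$, so $1\le k\le n$.

With these data fixed, $T$ varies in a set of dimension $t+a-\sum_{i,\alpha}\tau(r_{i\alpha})$. Given $T$, the matrix $\Gamma$ varies in a set of dimension $\sum_\alpha\big(k_\alpha s_\alpha-\binom{k_\alpha}2\big)$. The row space of $U$ contains $\operatorname{range}\Gamma$, which leaves $ns-kp$ dimensions for $U$. Finally, $U$ and $\Gamma$ determine $H$.

Write $\mathbf r=(r_i)_i$ and $\mathbf r_\alpha=(r_{i\alpha})_i$, and define
$$\psi(k,\mathbf r)=\sum_i\big(kr_i-\tau(r_i)\big)-\binom k2=\sum_i\sum_{l=1}^{r_i}(k-l)-\binom k2 .$$
We must show that
$$\Xi:=\sum_\alpha\big(\psi(k_\alpha,\mathbf r_\alpha)+1\big)-kp\le b-a.\tag{13}$$

*Reduction.* Delete the classes with $k_\alpha=0$, whose terms are nonpositive. Replace each remaining $r_{i\alpha}$ by $\min\{r_{i\alpha},k_\alpha\}$. Neither operation decreases $\Xi$. We are left with $t'\ge1$ classes satisfying
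$$1\le k_\alpha\le s_\alpha,\qquad r_{i\alpha}\le k_\alpha,\qquad\mathbf r':=\sum_\alpha\mathbf r_\alpha\le\mathbf r.$$
If $\mathbf r'=\mathbf r$, nothing has changed, and $t'=t\ge2$.

*The merged class.* We claim that
$$\psi(k,\mathbf r')-kp\le b-a,\quad\text{strictly unless }(k,\mathbf r')=(n,\mathbf r).\tag{14}$$
The left side is at most
$$g(k):=\sum_i\sum_{l=1}^{r_i}\max\{k-l,0\}-\binom k2-kp .$$
For $k=n$ this inequality is strict unless $\mathbf r'=\mathbf r$, because all $r_i<n$. Also $g(0)=0$ and $g(n)=b-a\ge0$.

The increment $g(k+1)-g(k)=\sum_i\min\{r_i,k\}-k-p$ is concave in $k$. It equals $-p<0$ at $k=0$ and $1$ at $k=n-1$. It is therefore negative at first, vanishes at most once, and is positive afterwards. Hence $g(k)<\max\{g(0),g(n)\}=b-a$ for $0<k<n$, which proves (14).

*Cross terms.* Expanding $\psi$ gives
$$\Xi=\psi(k,\mathbf r')-kp+t'-\sum_{\alpha<\nu}B_{\alpha\nu},\tag{15}$$
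where $B_{\alpha\nu}=B_{\nu\alpha}=k_\alpha s_\nu+k_\nu s_\alpha-k_\alpha k_\nu-\sum_ir_{i\alpha}r_{i\nu}$. This is a sum of nonnegative integers:
$$B_{\alpha\nu}=k_\nu(s_\alpha-k_\alpha)+\sum_i(k_\alpha-r_{i\alpha})\,r_{i\nu}.\tag{16}$$

Suppose first that each class meets only one block. Then $s_\alpha=k_\alpha$ and $\psi(k_\alpha,\mathbf r_\alpha)=0$ for all $\alpha$. So $\Xi=t'-kp\le0$, and (13) holds.

Otherwise some class $\alpha$ meets two blocks. Either $s_\alpha>k_\alpha$, or $r_{i\alpha}<k_\alpha$ for all $i$. In both cases (16) gives $B_{\alpha\nu}\ge1$ for every $\nu\ne\alpha$, so the last sum in (15) is at least $t'-1$. By (14), inequality (13) follows unless $(k,\mathbf r')=(n,\mathbf r)$ and that sum equals $t'-1$.

It remains to exclude this case, in which $t'\ge2$. Since $s>n$, we can choose $\alpha$ with $s_\alpha>k_\alpha$. Then $B_{\alpha\nu}=1$ for all $\nu\ne\alpha$, and all other cross terms vanish. Fix $\nu\ne\alpha$ and a block $i$ with $r_{i\nu}>0$. From $B_{\alpha\nu}=1$ and (16), we get $r_{i\nu}=k_\nu=1$ and $r_{i\alpha}=k_\alpha$. For any third class $\nu'$, the equality $B_{\nu'\nu}=0$ gives $r_{i\nu'}=k_{\nu'}$. Summing over all classes yields $r_i=k=n$, which contradicts $r_i\le n-1$. ∎
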